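# Optimal Pitch and Yaw Rate Constrained Dubins' Path in 3D with Free Terminal Orientation: Seven Segments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies shortest paths in three dimensions for a unit-speed vehicle that does not roll and whose yaw and pitch rates have independent, symmetric bounds. The terminal location is prescribed and the terminal orientation is free. For all positive bounds and every target, each optimal path is shown to consist of at most seven circular arcs and line segments. Up to reflections and an exchange of the two axes, it is of one of two explicit types, or a degenerate path of one of them. It runs along at most three successively tangent spheres, and then possibly along a line. Seven segments and three spheres are needed for some targets when the ratio of the bounds is large. The main step is a global comparison with a vehicle that may start in reverse.

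## I. Introduction

A motion planner for a vehicle that cannot turn sharply benefits from a short list of paths that always contains an optimal one. For a forward-moving vehicle in the plane, Dubins [1] showed that two circular arcs joined by a line, or three circular arcs, suffice. Reeds and Shepp [2] found a list for a vehicle that can also reverse. Both lists were later derived from Pontryagin's Minimum Principle (PMP) [3] in [4], [5]. If the terminal heading is free, two segments suffice [6].

In three dimensions, Sussmann [7] treated a bound on the total curvature. That constraint is invariant under rotation about the heading, and the set of reachable locations is obtained by revolving the planar one [8]. The symmetry is lost when pitch and yaw have separate limits. The airplane model of [9] bounds the yaw rate and the rate of climb. A geometric construction for bounded pitch and yaw rates is given in [10], and a numerical method for rigid bodies with finitely many controls in [11].

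Kumar, Darbha, Manyam and Casbeer [12], [13] proposed a model in which the two curvatures of a rotation minimizing frame [14] are bounded separately. They seek a finite list of candidate paths for it, and in [13] they construct feasible paths without claiming optimality. When one rate is saturated, this vehicle moves on a sphere, and shortest paths on the sphere are studied in [12], [15]. For free terminal orientation on a unit sphere, Kumar et al. [16] showed that two segments suffice for turning radii $r\le 1/2$. This was extended to $r\le\sqrt3/2$ in [17].

To my knowledge, these studies leave open how the spherical pieces fit together in space when only the terminal location is given, and whether their number is bounded. This paper answers both questions for the model of [12], [13], with no restriction on the two bounds or on the target. An optimal path visits at most three spheres and has at most seven segments, in an explicit order (Theorem 2). Neither number can be lowered uniformly in the bounds (Proposition 9).

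Three ingredients come from earlier work. Writing the target in the vehicle's frame is standard in pursuit games [18]. The vanishing of the switching functions at the terminal time is the device of [16]. The first integrals $J^\pm$ below correspond to the quantity $A^2+B^2+C^2$ of [15], [16].

## II. Problem Formulation

Let $\mathbf X(s)$ be the location of the vehicle, and let $\mathbf T,\mathbf Y,\mathbf U$ be its longitudinal, lateral and normal unit vectors. Given $a_1,a_2>0$, an initial configuration and a target $\mathbf X_f\ne\mathbf X(0)$, the problem is to minimize the length $s_f$ subject to $\mathbf X(s_f)=\mathbf X_f$ and

$$
\mathbf X'=\mathbf T,\quad \mathbf T'=k_1\mathbf Y+k_2\mathbf U,\quad \mathbf Y'=-k_1\mathbf T,\quad \mathbf U'=-k_2\mathbf T,\qquad |k_i|\le a_i. \tag{1}
$$

The yaw rate $k_1$ and the pitch rate $k_2$ are measurable. Every target can be reached by a circular arc followed by a line, so an optimal path exists by the usual compactness argument.

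A *segment* is an arc with constant controls. The letters $L,R,G$ stand for $k_1=a_1,-a_1,0$, and a superscript $\pm$ stands for $k_2=\pm a_2$. The letter $S$ stands for $k_1=k_2=0$. Consecutive segments with the same superscript lie on one sphere of radius $1/a_2$, on which $G^\pm$ is a great circular arc. A *degenerate* path of a given type is one with some letters omitted.

Let $p=(x,w_1,w_2)$ be the components of $\mathbf X_f-\mathbf X$ along $\mathbf T,\mathbf Y,\mathbf U$. Then

$$
x'=-\nu+k_1w_1+k_2w_2,\qquad w_i'=-k_ix,\qquad p(s_f)=0, \tag{2}
$$

with $\nu=1$. The value $\nu=-1$ describes motion in reverse and is used only for comparison. System (2) has two useful symmetries.

- *Mirroring* replaces $(x,k_1,k_2,\nu)$ by $(-x,-k_1,-k_2,-\nu)$.
- *Folding* replaces $(w_i,k_i)$ by $(|w_i|,k_i\operatorname{sgn}w_i)$.

Both preserve length. A solution with $w_1,w_2\ge0$ is called *folded*.

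Put $\rho=|p|^2/2$, $u_i=w_i/a_i$ and $d\tau=|x|\,ds$. Then

$$
\frac{d\rho}{d\tau}=-\nu\operatorname{sgn}x,\qquad \frac{du_i}{d\tau}=-\frac{k_i}{a_i}\operatorname{sgn}x,\qquad x^2=2\rho-a_1^2u_1^2-a_2^2u_2^2. \tag{3}
$$

In these variables the two controls act separately.

**Lemma 1.** *Consider an arc of a folded solution on which $x\ge0$ throughout or $x\le0$ throughout, and $\nu$ changes at most once. Let $\tau$ range over $[0,d]$. Suppose no shorter arc has the same end states, sign of $x$ and sequence of values of $\nu$. Then $x\ne0$ almost everywhere, and*

$$
u_i(\tau)=\max\{u_i(0)-\tau,\ 0,\ u_i(d)-d+\tau\}. \tag{4}
$$

*On a subarc with constant $\nu$, $x$ can vanish only at the ends, and there its one-sided derivative is nonzero.*

*Proof.* The right side of (4) is the smallest nonnegative 1-Lipschitz function with the given end values. Substitute it for $u_i$ and keep $\rho(\tau)$. By (3), $|x|$ does not decrease, and $ds=d\tau/|x|$ defines an admissible arc with the same end states. This arc is shorter unless (4) already holds and $x\ne0$ almost everywhere.

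For constant $\nu$, (3) and (4) show that $x^2$ is a concave function of $\tau$ that is not identically zero. It is therefore positive in the interior and has nonzero slope at an end where it vanishes. Finally, $|d(x^2/2)/d\tau|=|x'|$. ∎

Thus each $u_i$ falls, rests at zero, and rises, in this order, with some stages possibly absent.

To apply PMP, let $\lambda=(\lambda_0,\lambda_1,\lambda_2)\ne0$ be the adjoint vector and $H=e+\lambda\cdot p'$, where $e\in\{0,1\}$. Define

$$
\phi_i=x\lambda_i-\lambda_0w_i,\qquad m=w_1\lambda_2-w_2\lambda_1 .
$$

The adjoint equations, the minimum condition and $H\equiv0$ give

$$
\lambda_0'=k_1\lambda_1+k_2\lambda_2,\qquad \lambda_i'=-k_i\lambda_0, \tag{5}
$$

$$
k_i=a_i\operatorname{sgn}\phi_i\ \text{ if }\phi_i\neq0,\qquad \nu\lambda_0+a_1|\phi_1|+a_2|\phi_2|=e. \tag{6}
$$

Note that $|\lambda|$ is constant and $\phi_i(s_f)=0$. Direct calculation (see the Appendix) yields

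$$
\phi_1'=-\nu\lambda_1-k_2m,\quad \phi_2'=-\nu\lambda_2+k_1m,\quad m'=k_2\phi_1-k_1\phi_2,\quad xm=w_1\phi_2-w_2\phi_1. \tag{7}
$$

For $e=1$, the ratios $r_0=\lambda_0/x$, $q_i=\phi_i/x$ and $r_i=\lambda_i/w_i=r_0+q_i/w_i$ satisfy

$$
r_0'=\frac1{x^2},\qquad q_i'=-\frac{w_i}{x^2},\qquad r_i'=\frac{a_i|\phi_i|}{w_i^2}. \tag{8}
$$

Where $x\neq 0$, it follows that $q_i>0$ while $u_i$ falls, $q_i=\lambda_i=0$ while it rests, and $q_i<0$ while it rises. At a junction of two stages, $q_i=0$. Moreover $q_i/w_i\to0$ there even if $w_i$ vanishes, by integrating (8).

## III. Characterizing the Optimal Path

This section proves the main result.

**Theorem 2.** *Let $a_1,a_2>0$ and the target be arbitrary. Choose the signs and labels of the two transverse axes so that $0\le u_1(0)\le u_2(0)$. Then every folded optimal path is of type*

$$
R^+\,R^-G^-L^-\,L^+G^+\,S\qquad\text{or}\qquad L^+G^+R^+\,R^-L^-\,L^+G^+ ,
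$$

*or is a degenerate path of one of these. Every optimal path, folded or not, has at most seven segments. It lies on at most three successively tangent spheres of radius $1/a_2$, followed by at most one line segment.*

If $x\ge0$ throughout, (4) gives $u_i=\max\{u_i(0)-\tau,0\}$, and the type is $L^+G^+S$ or a degenerate path of it. The work lies in the remaining case. The zeros of $x$ divide the path into *phases*: an *approach* if $x>0$, and a *retreat* if $x<0$. The key step is to show that there are at most three phases.

The following comparison paths are used for that purpose. Start from a state with $x=0$ and $w_1,w_2>0$. A *backing path* is a solution of (2), with times $0\le s_1\le s_2\le s_f$, such that

- $\nu=-1$ before $s_1$ and $\nu=1$ after $s_1$;
- $x\le0$ on $[0,s_2]$ and $x\ge0$ on $[s_2,s_f]$.

It is *proper* if $0<s_1<s_f$. A path made of an approach, a retreat and an approach becomes a proper backing path when its first phase is mirrored. The conditions above are closed, so a shortest backing path exists whenever there is any.

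### A. Zeros of $x$

**Lemma 3.** *Consider a folded optimal path on which $x$ takes a negative value, or a folded shortest backing path that is proper. Then (5) and (6) hold with $e=1$, and $x$ has finitely many zeros. At each zero in $(0,s_f)$, $x$ changes sign, and both $w_i$ are positive and have strict local maxima. For the backing path, also $s_1<s_2<s_f$, $x<0$ on $(0,s_2)$, and $\lambda_0(s_1)=0$.*

*Proof.* Consider the optimal path first. Near $p=0$ one has $x'<0$, so $x>0$ just before $s_f$. Let $s_2<s_f$ be the first time after which $x\ge0$. By (3), $u_i(s_2)\le\rho(s_2)$, and $\rho(s_2)>0$.

*Step 1: $e=1$.* Suppose $e=0$, and put $h=a_1|\phi_1|+a_2|\phi_2|=-\lambda_0$. Since $(\lambda\cdot p)'=h\ge0$ and $p(s_f)=0$, one has $\lambda\cdot p\le0$. At a time just before $s_2$ with $x<0$,

$$
0\le x\,(\lambda\cdot p)=2\rho\lambda_0+w_1\phi_1+w_2\phi_2\le-(2\rho-\max_iu_i)\,h .
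$$

Hence $h=0$, so $\lambda_0=\phi_1=\phi_2=0$. This gives $\lambda=0$, a contradiction.

*Step 2: the zeros are simple.* At a zero of $x$ before $s_f$, one has $(w_1,w_2)\ne0$ and $\phi_i=-\lambda_0w_i$. By (6), $\lambda_0\ne0$. Nearby, $k_i=-a_i\operatorname{sgn}\lambda_0$ for each $i$ with $w_i>0$, and $x'$ tends to $-1/\lambda_0$. So the zeros are isolated sign changes. Equation (2) then shows that each positive $w_i$ has a strict local maximum at an interior zero.

*Step 3: both $w_i$ are positive.* Suppose, say, $w_1=0$ at an interior zero of $x$. Let $t$ be the $\tau$-distance from it. For small $t$, Step 2 gives $dw_2/dt=-a_2$, and (4) gives $0\le dw_1/dt\le a_1$. Keep $\rho$ and $x$, and set

$$
\tilde w_1=\max\{w_1,\ a_1(\epsilon-t)\},\qquad \tilde w_2^2=w_1^2+w_2^2-\tilde w_1^2 .
$$

Where $\tilde w_1>w_1$,

$$
\tilde w_2\frac{d\tilde w_2}{dt}=-a_2w_2+a_1\tilde w_1+w_1\frac{dw_1}{dt}.
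$$

Since $w_2-\tilde w_2=O(\tilde w_1^2)$, this lies strictly between $-a_2\tilde w_2$ and $0$ for small $\epsilon$. The modified path is admissible and has the same length, but it violates (4).

*The backing path.* If $s_1=s_2$, mirroring $[0,s_1]$ gives an equally short backing path with $\nu\equiv1$, $x\ge0$ and an interior zero of $x$. Lemma 1 forbids this. Also $s_2<s_f$, since $x>0$ just before $s_f$.

By Lemma 1, (4) holds on all of $[0,s_2]$ and on $[s_2,s_f]$. The controls are thus piecewise constant. The only possible zeros of $x$ are $0,s_1,s_2,s_f$, and the one-sided derivatives there are nonzero. Consequently the sign pattern of $x$ survives small changes of $s_f$ and small needle variations made away from these zeros. These are the variations used to prove PMP [3], so the sign constraints do not affect its conclusions.

Suppose $x(s_1)=0$, and mirror $[0,s_1]$. The result has $\nu\equiv1$, and nearby paths with its sign pattern are mirrored backing paths. It therefore satisfies PMP. By Steps 1 and 2, some $w_i$ has a strict local maximum at $s_1$. This contradicts the convexity of (4) on $[0,s_2]$.

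Hence $x(s_1)<0$, and $s_1$ can also be varied in both directions. This adds the condition $\lambda_0(s_1)=0$ to PMP, so (6) holds throughout with one constant $e$. Steps 1–3 now apply at $s_2$. ∎

### B. Segments within a phase

In this subsection the path is of either kind in Lemma 3. Label the axes so that $u_1\le u_2$ at $s_2$, and so that $m(s_2)\ge0$ in case of equality. Rescale length so that $a_2=1$, and write

$$
a=a_1,\qquad c=\sqrt{1+a^2},\qquad y=w_1=au_1,\qquad z=w_2=u_2 .
$$

Where $y>0$, put $\mu=m/y$. By (6) and (7),

$$
\mu=q_2-\frac{zq_1}{y},\qquad \mu'=\frac{(k_2y-k_1z)\phi_1}{y^2}\le-\frac{(az-y)|\phi_1|}{y^2}. \tag{9}
$$

So $\mu$ is nonincreasing while $0<u_1\le u_2$. At a junction of two stages of $u_1$, it tends to $q_2$.

**Lemma 4.** *In every phase except the last, the slopes of $(u_1,u_2)$ with respect to $\tau$ form a subsequence of*

$$
(-1,-1),\quad(0,-1),\quad(1,-1),\quad(1,1)
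$$

*that ends with $(1,1)$. If this last piece starts at a time $\sigma$ interior to the phase, then $y(\sigma)>0$. For a backing path, $\sigma>s_1$. Throughout the path, $u_1\le u_2$.*

*Proof.* In the last phase, $\rho$ falls at unit rate, and so does each $u_i$ until it vanishes. If $u_1<u_2$ at $s_2$, then $\mu\to q_2>0$ when $u_1$ reaches zero. Hence $\mu(s_2)\ge0$ in all cases.

The last phase also retraces the values of $(\rho,u_1,u_2)$ on the preceding $(1,1)$ piece, wherever $\nu=1$ on that piece. If that piece contained $s_1$, the mirror image of $p(s_1)$ would recur in the last phase. Mirroring $[0,s_1]$ and continuing from there would give a shorter backing path. So the piece starts after $s_1$.

Now proceed backward by induction, assuming $0<u_1\le u_2$ and $\mu\ge0$ at the end of a phase. By Lemma 3, both $u_i$ are rising there. Let $\sigma_i$ be the start of the rise of $u_i$, and let $\sigma=\max(\sigma_1,\sigma_2)$. By (9), $\mu\ge0$ after $\sigma$. If $\sigma_1>\sigma_2$, then $\mu\to q_2<0$ at $\sigma_1$, which is impossible. Thus $\sigma=\sigma_2$.

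Suppose $\sigma$ is interior and $y(\sigma)=0$. Then $\sigma_1=\sigma$ and $\mu(\sigma^+)=q_2(\sigma)=0$. So $\mu\equiv0$ on the last piece, and (9) gives $y=az$ there. Hence $z(\sigma)=0$ and $\lambda(\sigma)=(1,0,0)$. As long as the controls remain constant, (5) and (7) give

$$
\phi_i=k_i\,\frac{1-\cos c(s-\sigma)}{c^2}.
$$

Since $\phi_i(s_f)=0$, they remain constant for a full turn. The path then returns to $p(\sigma)$, which neither kind of path can do.

Therefore, if $\sigma$ is interior, $z(\sigma)\ge y(\sigma)/a>0$, and $u_2$ falls throughout the earlier part of the phase. This gives the stated slopes and shows that $u_2-u_1$ is nonincreasing. If there is a preceding phase, $u_1$ initially falls, and that fall ends with $\mu\to q_2\ge0$. By (9), $\mu\ge0$ at the start of the phase, which completes the induction. ∎

Let $e_3=(0,0,1)$, and define

$$
J^\pm=|\lambda\times(p\mp e_3)|^2=(\lambda_1\pm m)^2+(\lambda_0\pm\phi_2)^2+\phi_1^2. \tag{10}
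$$

While $\nu k_2=\pm1$, the vectors $\lambda$ and $p\mp e_3$ solve the same skew-symmetric linear equation. Hence $J^\pm$, $|p\mp e_3|$ and $\lambda\cdot(p\mp e_3)$ are constant on such an interval. By (6),

$$
J^\pm\ge1\quad\text{if }\phi_1\text{ vanishes somewhere on that closed interval}. \tag{11}
$$

Equality holds if the interval contains a $G$ segment or is followed by $S$. Also,

$$
J^+-J^-=4N,\qquad N=\lambda_1m+\lambda_0\phi_2 . \tag{12}
$$

From now on, $\sigma$ denotes the start of the $(1,1)$ piece that ends at $s_2$. Call the path *tight* if its last phase is a single $L^+$ segment. If the path is not tight, then $J^+(\sigma)=1$.

**Lemma 5.** *Suppose $\sigma$ is interior to its phase. If $J^-(\sigma)\ge1$, then $\lambda_1(\sigma)\le0$. If the path is tight, then at $\sigma$*

$$
\rho=u_1=z<2/c^2,\qquad \phi_1\le y,\qquad \lambda_1+m<0. \tag{13}
$$

*Proof.* At $\sigma$, one has $x<0$, $\phi_2=0$, $\phi_1\ge0$ and $m=-z\phi_1/x\ge0$.

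Suppose the path is tight, and put $t=s_f-s$. On $[\sigma,s_f]$, (5)–(7) give $\phi_1''=a-c^2\phi_1$. Therefore

$$
x=\frac{\sin ct}{c},\qquad \rho=u_1=z=\frac{1-\cos ct}{c^2},\qquad \phi_1=y+gx,
$$

where $g=\lambda_1(s_f)\ge0$. At $\sigma$, $\pi<ct<2\pi$. As a function of $t$, $\phi_1$ peaks at some $ct\le\pi$ and then has negative derivative until it vanishes. That derivative equals $\lambda_1+m$. This proves (13), and hence $\lambda_1(\sigma)<0$.

Suppose instead that the path is not tight and $\lambda_1(\sigma)>0$. Then $\lambda_0y=x\lambda_1-\phi_1<0$, so $a\phi_1=1-\lambda_0>0$ and $m>0$. By (12), $J^-(\sigma)=1-4\lambda_1m<1$. ∎

### C. The number of phases

**Lemma 6.** *A shortest backing path is not proper.*

*Proof.* Suppose it is proper, and fold it. By (8) and $\lambda_0(s_1)=0$, one has $\lambda_0>0$ on $(0,s_1)$ and $\lambda_0<0$ on $(s_1,s_2)$. Equation (6) excludes $\lambda_0(0)=0$. Thus

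$$
\phi_1(0)=-\lambda_0(0)\,y(0)<0,\qquad a\phi_1(\sigma)=1-\lambda_0(\sigma)>1 .
$$

Let $t_1>0$ be the last zero of $\phi_1$ before $\sigma$. On $(t_1,\sigma)$, the controls are $(k_1,k_2)=(a,-1)$.

*Step 1: $t_1<s_1$.* Otherwise $J^-(\sigma)\ge1$ by (11). But $\lambda_1(t_1)=\lambda_0y/x\ge0$, and $\lambda_1'=-a\lambda_0>0$ on $(t_1,\sigma)$. So $\lambda_1(\sigma)>0$, contradicting Lemma 5.

*Step 2: the path is tight.* On $[t_1,s_1]$, $\nu k_2=1$, so $J^+$ is constant and at least 1. At $s_1$, one has $\lambda_0=0$, $\lambda_1=\phi_1/x<0$, and $m\ge0$ by (7). Hence

$$
J^-(\sigma)=J^-(s_1)\ge J^+(s_1)\ge1 .
$$

Lemma 5 gives $\lambda_1(\sigma)\le0$. Since $\lambda_1$ increases on $(s_1,\sigma)$, it is negative there. On the same interval, $\lambda_0<0$, $\phi_2<0$ and $\lambda_2=(\phi_2+\lambda_0z)/x>0$. Therefore

$$
N'=-\lambda_1\phi_1-\lambda_2(\lambda_0+\phi_2)>0. \tag{14}
$$

By (12), $J^+\ge1$ on $[t_1,\sigma]$ and $J^+(\sigma)>1$. So the path is tight.

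*Step 3: $\phi_1>y$ somewhere in $(t_1,\sigma)$.* On $(t_1,s_1)$, $\phi_1'=\lambda_1+m$, so this quantity is positive somewhere. By (13), it vanishes at some $t_0\in(t_1,\sigma)$. The vector

$$
\lambda\times(p-e_3)=(-\lambda_1-m,\ \lambda_0+\phi_2,\ -\phi_1)
$$

is orthogonal to $(x,y,z-1)$. Hence, at $t_0$,

$$
1\le J^+=\frac{\phi_1^2}{y^2}\left(y^2+(z-1)^2\right).
$$

The difference $\rho-z$ is nondecreasing on $[t_1,\sigma]$ and vanishes at $\sigma$. So $y^2+(z-1)^2<1+2(\rho-z)\le1$, and $\phi_1(t_0)>y(t_0)$.

*Step 4: $\phi_1\le y$ on $[t_1,\sigma]$.* Let $\bar u=z(\sigma)$. By (13), $1<a\phi_1(\sigma)\le a^2\bar u<2a^2/c^2$. Hence $a>1$ and $\bar u<1$.

On $[t_1,\sigma]$, $u_1+z=2\bar u$. The function $F=(y-\phi_1)/|x|=y/|x|+q_1$ satisfies

$$
\frac{x^2F'}{a}=2\rho-2\bar uz-(1+\nu)u_1. \tag{15}
$$

Before $s_1$, the right side has $\tau$-derivative $-2+2\bar u<0$. After $s_1$, $\rho=u_1$, so it equals $-2\bar uz<0$. Thus $F'$ changes sign at most once, from positive to negative. Since $F(t_1)\ge0$ and $F(\sigma)\ge0$, it follows that $F\ge0$ throughout. This contradicts Step 3. ∎

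**Proposition 7.** *An optimal path has at most three phases.*

*Proof.* Otherwise, fold the path and consider its last three phases. They form an optimal path from an interior zero of $x$, where $w_1,w_2>0$ by Lemma 3. Mirroring the first of them gives a proper backing path.

By Lemma 6, a shortest backing path from that state has $s_1=0$ or $s_1=s_f$. It is therefore an ordinary path or the mirror image of one, and cannot be shorter than the optimal path. So the proper backing path just constructed is also shortest, contradicting Lemma 6. ∎

By (3) and Lemma 4, the three phases are degenerate paths, or full paths, of the respective types $L^+G^+R^+R^-$, $R^-G^-L^-L^+$ and $L^+G^+S$. The controls do not change at the zeros of $x$. Every folded optimal path is thus obtained by omitting letters from

$$
L^+G^+R^+\;R^-G^-L^-\;L^+G^+\;S. \tag{16}
$$

### D. Reduction to seven segments

**Lemma 8.** *Suppose a folded optimal path has three phases, and the first contains $L^+$ or $G^+$. Then the path contains neither $G^-$ nor $S$.*

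*Proof.* Let $\sigma_0$ be the start of the $R^-$ segment, so that $k_2=-1$ exactly on $(\sigma_0,\sigma)$. The function $\phi_1$ vanishes at or before $\sigma_0$, and again during the retreat, at or before $\sigma$. By (11) and Lemma 5,

$$
J^+(\sigma_0)\ge1,\qquad \lambda_1(\sigma)\le0. \tag{17}
$$

*No $G^-$.* Suppose $G^-$ occurs, so that $J^-=1$ on $[\sigma_0,\sigma]$. At its start, $\mu\to q_2>0$, so $m(\sigma_0)>0$ by (9). By (8), $r_1$ increases before and after $G^-$, and $r_0$ increases along it. The two ratios agree in the limit at both ends of $G^-$. Therefore $r_1(\sigma_0)<r_1(\sigma)\le0$. Now (12) gives $J^+(\sigma_0)=1+4\lambda_1m<1$, contradicting (17).

*No $S$.* Suppose $S$ occurs, so that $|\lambda|=1$. Put $\ell=\lambda\cdot(p-e_3)$. Then

$$
J^+=1+2(\rho-z)-\ell^2 .
$$

Use the subscripts $A$ and $B$ for values at $\sigma_0$ and $\sigma$, and write $r$ for $r_2$. The number $\ell_B>0$ is the length of $S$. By (8), $r$ increases up to the start of $S$, where it tends to $r_0=1/\ell_B$. Hence $r_A<r_B\le1/\ell_B$.

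On $[\sigma_0,\sigma]$, both $\rho+z$ and $\ell+2\lambda_2$ are constant. Since $J^+_A\ge1=J^+_B$,

$$
4(z_A-z_B)\le\ell_B^2-\ell_A^2\le2\ell_B(\ell_B-\ell_A)=4\ell_B(r_Az_A-r_Bz_B)<4\ell_Br_B(z_A-z_B).
$$

This forces $z_A<z_B$. So $z=z_B$ at some time $t'$ on the last piece of the first phase, and $\rho(t')=\rho_B$ there. The end of the first phase is at the same $\tau$-distance from $t'$ and from $\sigma$. Since $u_1$ rises at unit rate from $t'$ to that end, $u_1(t')\le u_1(\sigma)$.

The last phase passes through $(\rho,u_1,z)(\sigma)$ at some time $t''>t'$. From time $t'$, let $\rho$ and $z$ evolve as they do after $t''$, and let $u_1$ fall to zero at unit rate. By (3), $x$ is at least as large as on the original path after $t''$. The target is reached by time $t'+s_f-t''<s_f$, a contradiction. ∎

*Proof of Theorem 2.* If the first two letters of (16) are absent, the path is of the first type or a degenerate path of it. Otherwise, Lemma 8 gives the second type or a degenerate path of it.

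The labeling of Section III-B agrees with that of the theorem if $u_1(0)<u_2(0)$. If $u_1(0)=u_2(0)$, equality persists. Only $L^+$, $R^-$ and $S$ then occur, and these are unchanged by exchanging the labels.

Finally, consider an arbitrary optimal path and its folded version. In the folded path, $w_1>0$ inside each segment with $k_1\ne0$, and $w_1=0$ on the other segments. Also $w_2>0$ at all interior times before $S$. Undoing the folding can therefore only change the sign of $k_1$ on whole segments and the sign of $k_2$ globally. The number of segments does not increase. The spheres correspond to the at most three intervals on which $k_2$ is a nonzero constant. ∎

## IV. Results and Conclusions

The proof also reduces the computation of an optimal path to an explicit minimization. Represent a folded state by $P=(\rho,u_1,u_2)$, and let $P_0$ be the initial state. Write $P\succeq Q$ if

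$$
|u_i(P)-u_i(Q)|\le\rho(P)-\rho(Q),\qquad i=1,2 .
$$

For such a pair, let $D(P,Q)=\int d\tau/|x|$ be the length of the arc given by (3) and (4). Since $x^2$ is piecewise quadratic in $\tau$, $D$ is a finite sum of arcsines and square roots.

Let $Q,Q_1,Q_2$ range over states with $x=0$, each described by two numbers. Proposition 7 gives the following.

- If $x(0)<0$, the optimal length is the minimum of $D(Q,P_0)+D(Q,0)$.
- If $x(0)\ge0$, it is the smaller of $D(P_0,0)$ and the minimum of $D(P_0,Q_1)+D(Q_2,Q_1)+D(Q_2,0)$.

Only expressions in which every term is defined are included. The next result shows that Theorem 2 is sharp.

**Proposition 9.** *Let $a_2=1$ and $p(0)=(1/2,0,3)$. For all sufficiently large $a=a_1$, every folded optimal path is of type $R^+R^-G^-L^-L^+G^+S$, with all seven segments present.*

*Proof.* Put $n=\sqrt{x^2+y^2}$. On $G^-$, $(n,z)'=(1+z,-n)$. Follow this flow from $(1/2,3)$ for a time $t$, at most until $z=0$. From the resulting point, the approach $G^+S$ has segment lengths $\psi$ and $\ell$, where

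$$
n=\sin\psi+\ell\cos\psi,\qquad z=1-\cos\psi+\ell\sin\psi .
$$

Here $\ell^2=n^2+z^2-2z\ge13/4$. The total $\Lambda(t)=t+\psi+\ell$ satisfies

$$
\Lambda'=1+(1+z)\cos\psi-n\sin\psi=2\cos\psi .
$$

This is negative at $t=0$ and equals 2 when $z=0$. So every minimizer of $\Lambda$ has $t>0$ and $\psi=\pi/2$.

A pure yaw turn of length at most $2\pi/a$ takes $(x,0,z)$ to $(-x,0,z)$. The optimal length is therefore at most $\min\Lambda+4\pi/a$. Conversely, each $L$ or $R$ segment of an optimal path is shorter than a full turn, and changes $(n,z)$ by $O(1/a)$. By Theorem 2, every subsequential limit of optimal paths as $a\to\infty$ is, in the $(n,z)$-plane, one of the paths just described. Its parameter $t$ must minimize $\Lambda$.

Hence $G^-$, $G^+$ and $S$ are present for large $a$, and the path is of the first type. Lemma 4 shows that $R^-$, $L^-$ and $L^+$ are present as well.

Suppose $R^+$ is absent for a sequence $a\to\infty$. The path then starts with $R^-$, so $\phi_2(0)\le0$. This segment ends at $(-1/2,0,3)$, where $\lambda=(\cos\theta,0,\sin\theta)$ for some $\theta$. There (6) reads

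$$
4\cos\theta+\tfrac12\sin\theta=1 .
$$

So $\theta$ takes one of two fixed values, and $\cos\theta<1$. As $a\to\infty$, the segment tends to a half turn about $\mathbf U$. Along a subsequence, $\lambda(0)\to(-\cos\theta,0,\sin\theta)$, and

$$
\phi_2(0)\to\tfrac12\sin\theta+3\cos\theta=1-\cos\theta>0,
$$

a contradiction. ∎

In summary, the pitch and yaw rate constrained vehicle has a finite list of candidate paths in 3D when its terminal orientation is free. The list consists of two types with seven segments each, together with their degenerate paths, and it holds for all symmetric bounds. The spherical problems of [12], [15]–[17] describe its pieces: at most three spherical paths occur, and the last is a tight turn followed by a great circular arc, or a degenerate path of this type.

I have not determined whether the second type occurs with all seven segments, or the smallest number of segments for each fixed ratio $a_1/a_2$. Asymmetric bounds and a prescribed terminal orientation are not covered.

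## Appendix

### A. Derivation of the differential identities

*Equation (7).* By (2) and (5),

$$
\phi_1'=(-\nu+k_1w_1+k_2w_2)\lambda_1-(k_1\lambda_1+k_2\lambda_2)w_1=-\nu\lambda_1-k_2m,
$$

and the formula for $\phi_2'$ is symmetric. Similarly,

$$
m'=k_2(x\lambda_1-\lambda_0w_1)-k_1(x\lambda_2-\lambda_0w_2).
$$

*Equation (8).* By (6),

$$
x^2r_0'=x\lambda_0'-\lambda_0x'=\nu\lambda_0+k_1\phi_1+k_2\phi_2=1 .
$$

Since $q_i=\lambda_i-r_0w_i$ and $\lambda_i'=r_0w_i'$, one has $q_i'=-r_0'w_i$. Also $w_i^2r_i'=-k_i\lambda_0w_i+k_ix\lambda_i=k_i\phi_i$.

*Equation (9).* By (7), $y^2\mu'=y(k_2\phi_1-k_1\phi_2)+k_1(y\phi_2-z\phi_1)$.

*Equation (14).* For $\nu=1$, (5) and (7) give

$$
N'=k_2(\lambda_1\phi_1+\lambda_2\phi_2)-\lambda_0\lambda_2 ,
$$

and (14) is the case $k_2=-1$.

*Equation (15).* For $(k_1,k_2)=(a,-1)$ and $x<0$, one has $y'=a|x|$ and $|x|'=\nu-ay+z$. Hence

$$
x^2F'=ax^2-y(1+\nu-ay+z)=a\left[x^2+y^2-u_1z-(1+\nu)u_1\right].
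$$

Substituting $x^2+y^2=2\rho-z^2$ and $u_1+z=2\bar u$ gives (15).
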